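\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\Con}{C}
\DeclareMathOperator{\LC}{LC}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{The Price of Simple Hypotheses in Query Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chase and Freitag showed that a concept class of Littlestone dimension $d$ can be learned from a hypothesis class of the same Littlestone dimension with $(d+1)^d$ equivalence queries, or with $d^2+1$ equivalence and membership queries. We determine how far these bounds can be improved, and how they change when the hypothesis class may have a larger dimension $D$. For $d\le D\le 2d$, the worst-case number of equivalence queries is $d^{\,2d-D+o(d)}$, and for $D=d$ it lies between $(d-2)!$ and $(d+1)!$.

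With membership queries there is a sharp threshold: the worst-case number of queries is $\Theta(d^2)$ for $D\le(2-\eps)d$ and $\Theta(d)$ for $D\ge(2+\eps)d$. We also show that the bound $c^d$ of Chase and Freitag for consistency dimension $c$ is attained exactly for every $c\ge3$.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a set, and let $\mc C\subseteq\mc H\subseteq\mc P(X)$ be a \emph{concept class} and a \emph{hypothesis class}. A learner has to identify a target $A\in\mc C$. In an \emph{equivalence query} (EQ) the learner names some $B\in\mc H$. The game ends if $B=A$, and otherwise an adversarial teacher supplies a counterexample from $A\triangle B$. In a \emph{membership query} (MQ) the learner names $x\in X$ and is told whether $x\in A$. We write $\LC^{EQ}(\mc C,\mc H)$ and $\LC^{EQ+MQ}(\mc C,\mc H)$ for the optimal worst-case total number of queries when the first kind, or both kinds, are allowed.

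Chase and Freitag \cite{CF} bounded these quantities by $c^d$ and $(c-1)d+1$ respectively, where $d$ is the Littlestone dimension of $\mc C$ and $c\ge2$ is the consistency dimension of $\mc C$ with respect to $\mc H$. They then asked whether $c$ can be made finite by a class $\mc H$ which is about as simple as $\mc C$, and constructed one with $\Ldim(\mc H)=d$ and $c\le d+1$. With this class, learning takes at most $(d+1)^d$ equivalence queries, or $d^2+1$ queries of both kinds. With unrestricted hypotheses, $d+1$ queries suffice \cite{Lit}. To measure how much of the gap is unavoidable, define for $D\ge d$
\[
Q^{EQ}(d,D)=\max_{\Ldim(\mc C)\le d}\ \ \min_{\mc H\supseteq\mc C,\ \Ldim(\mc H)\le D}\LC^{EQ}(\mc C,\mc H),
\]
and define $Q^{EQ+MQ}(d,D)$ in the same way. A lower bound for these functions has to defeat every hypothesis class of dimension $D$, including those designed for the given $\mc C$.

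In section \ref{same} we treat the case $D=d$. We first show that the bound $c^d$ is exactly optimal. Nevertheless, a better choice of $\mc H$ improves on $(d+1)^d$ by an exponential factor, and little more is possible. For $d\ge3$, Theorems \ref{factorialupper} and \ref{factoriallower} give
\[
(d-2)!\le Q^{EQ}(d,d)\le(d+1)!\qquad\text{and}\qquad Q^{EQ+MQ}(d,d)=\tfrac12d^2+O(d).
\]

Sections \ref{upper} and \ref{lower} prove the two halves of our main result, Theorem \ref{main}. It states that
\[
Q^{EQ}(d,D)=d^{\,2d-D+o(d)}\qquad\text{uniformly for }d\le D\le2d.
\]
So, on average, each additional unit of dimension saves one factor of $d$, and the number of queries stays superexponential until the dimension has nearly doubled. For $D\ge(2+\eps)d$ it is at most $2^{O(d)}$. With membership queries the change is abrupt: $Q^{EQ+MQ}(d,D)$ has order $d^2$ for $D\le(2-\eps)d$ and order $d$ for $D\ge(2+\eps)d$. The upper bounds hold for arbitrary classes, and the classes in the lower bounds are finite.

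The closest later work is that of Hanneke, Livni and Moran \cite{HLM}. They showed that $O(d)$ equivalence queries suffice with a class of majority votes whose Littlestone dimension is $2^{O(d)}$. They also proved $\LC^{EQ}(\mc C,\mc H)=O(dK\log K)$, where $K\ge2$ is the strong consistency dimension. Our lower bounds for equivalence queries are lower bounds on $K$. Thus consistency dimension can be reduced to $d+1$ at no cost in Littlestone dimension, while strong consistency dimension may have to remain as large as $d^{\,2d-D-o(d)}$.

Malliaris, Medrano Mart\'in del Campo and Moran \cite{MMM} study how Littlestone dimension behaves when a class is closed under nearly unanimous votes, and the hypotheses in section \ref{upper} are votes of this kind. Lower bounds on the dimension of every completion of a partial concept class appear in \cite{CHHH} and, through Ramsey theory, in \cite{BKT}. We know of no earlier superexponential lower bound for $Q^{EQ}(d,D)$, even when $D=d$.

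\section{Learning without increasing the Littlestone dimension}\label{same}

We identify sets with their characteristic functions. An \emph{element tree} is a finite binary tree whose internal nodes are labeled by points of $X$, and in which the two edges leaving each internal node are labeled $0$ and $1$. A leaf is \emph{realized} by a set which agrees with the labels on the path to that leaf. A tree \emph{of height $n$} has all its leaves at depth $n$, and $\mc V$ \emph{shatters} it if each leaf is realized by a member of $\mc V$. The largest height of a shattered tree is $\Ldim(\mc V)$, with $\Ldim(\emptyset)=-1$.

The \emph{sides} of $\mc V$ at $x$ are the classes $\mc V^{(x,j)}=\{A\in\mc V\mid A(x)=j\}$ for $j=0,1$. For $t\ge0$, we have $\Ldim(\mc V)\le t$ iff at every point some side has dimension less than $t$.

A partial function $X\to\{0,1\}$ is \emph{$n$-consistent} with $\mc C$ if each of its restrictions to at most $n$ points extends to a member of $\mc C$. The \emph{consistency dimension} $\Con(\mc C,\mc H)$ is the least $n$ such that $\mc H$ contains all $n$-consistent total functions. The \emph{strong consistency dimension} $\SC(\mc C,\mc H)$ is the least $n$ such that all $n$-consistent partial functions extend to members of $\mc H$. We use the following known results.

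\begin{fact}\label{known}\leavevmode
\begin{enumerate}
\item \cite{Lit} $\LC^{EQ}(\mc C,\mc P(X))=\Ldim(\mc C)+1$. That is, $\Ldim(\mc C)$ is the optimal worst-case number of counterexamples for unrestricted hypotheses.
\item \cite{BCGS}, \cite[Theorem 2.20]{CF} $\SC(\mc C,\mc H)\le\LC^{EQ}(\mc C,\mc H)$.
\item \cite[Lemma 2.5]{CF} $\LC^{EQ}(\mc C_1\cup\dots\cup\mc C_n,\mc H)\le\sum_i\LC^{EQ}(\mc C_i,\mc H)$.
\item \cite[Theorem 2.6]{CF} If $\Ldim(\mc C)\le d$ and $\Con(\mc C,\mc H)\le c$, where $c\ge2$, then $\LC^{EQ}(\mc C,\mc H)\le c^d$.
\end{enumerate}
\end{fact}

\subsection{Lower bounds from trees}

In \cite[Example 2.15]{CF}, the branches of a tree form a class of consistency dimension $c$ which needs $(c-1)^d$ queries. Adding a few points closes the gap with Fact \ref{known}(4).

\begin{prop}\label{exact}
For all $c\ge3$ and $d\ge1$ there is a class $\mc C$ with $\Ldim(\mc C)=d$, $\Con(\mc C,\mc C)=c$ and $\LC^{EQ}(\mc C,\mc C)=c^d$.
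\end{prop}

\begin{proof}
Take points $x_{i,j}$ for $i\in[d]$, $j\in[c]$, and points $z_\tau$ for nonempty $\tau\in[c]^{\le d}$. For $\sigma\in[c]^d$, let $A_\sigma$ consist of the points $x_{i,\sigma(i)}$ and the points $z_\tau$ with $\tau$ a prefix of $\sigma$. Let $\mc C$ be the class of these sets.

Consider a subclass obtained by fixing some coordinates of $\sigma$. If a point is not constant on it, then the members containing that point are obtained by fixing further coordinates. So $\Ldim(\mc C)\le d$ by induction. Equality holds because all patterns occur on $x_{1,1},\dots,x_{d,1}$.

A $c$-consistent set contains exactly one $x_{i,j}$ for each $i$. It contains $z_j$ iff it contains $x_{1,j}$. As $c\ge3$, it contains $z_{\tau j}$ iff it contains both $z_\tau$ and $x_{|\tau|+1,j}$. It is therefore a concept, and $\Con(\mc C,\mc C)\le c$. A teacher who answers the query $A_\sigma$ with $z_\sigma$ eliminates one concept at a time, so $\LC^{EQ}(\mc C,\mc C)\ge c^d$. By Fact \ref{known}(4), both inequalities are equalities.
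\end{proof}

The class above is hard only for particular hypothesis classes. Our later examples will force the following configuration on all hypothesis classes of small dimension.

\begin{defn}
Let $T$ be a finite rooted tree of positive height, with root $\emptyset$. The pair $(\mc C,\mc H)$ \emph{contains} $T$ if there are pairwise disjoint sets $Z_\tau\subseteq X$, $\tau\in T$, with the following properties, where $A_\tau$ is the union of the sets $Z_\rho$ along the path from the root to $\tau$.
\begin{enumerate}
\item $A_\tau\in\mc C$ for every leaf $\tau$.
\item Every $B\in\mc H$ with $Z_\emptyset\subseteq B\subseteq\bigcup_\tau Z_\tau$ meets $Z_\tau$ for some leaf $\tau$.
\end{enumerate}
\end{defn}

The concepts $A_\tau$ at the leaves of a subtree of height $t$ form a class of dimension at most $t$. Indeed, if a point is not constant on this class, then the members containing it are those from a subtree of smaller height.

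\begin{lem}\label{treelemma}
Let $T$ have height $h$, with $c_i\ge1$ children at each node of depth $i-1$. If $(\mc C,\mc H)$ contains $T$, then
\[
\LC^{EQ}(\mc C,\mc H)\ge\SC(\mc C,\mc H)\ge\prod_{i=1}^hc_i,\qquad
\LC^{EQ+MQ}(\mc C,\mc H)\ge1+\sum_{i=1}^h(c_i-1).
\]
\end{lem}

\begin{proof}
Consider the partial function which is $1$ on $Z_\emptyset$, and is $0$ outside $\bigcup_\tau Z_\tau$ and on $Z_\tau$ for each leaf $\tau$. It has no extension in $\mc H$. At each point of its domain it disagrees with at most one of the concepts at the leaves, so it is $(\prod_ic_i-1)$-consistent. This gives the first bound.

For the second, the teacher walks down the tree. At a node $\tau$ of depth $i-1$, the teacher answers $c_i-1$ queries as if the target were $A_\tau$. Since $A_\tau\notin\mc H$, each answer is the label of a single point. It is correct for all leaves below $\tau$, apart from some leaves below at most one child. The teacher then moves to an unaffected child. The leaf finally reached agrees with all the answers, and one more query is needed to submit it.
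\end{proof}

\subsection{Maximal hypothesis classes}

The hypothesis class of \cite[Theorem 2.14]{CF} consists of the $(d+1)$-consistent sets. We do better by adding hypotheses for as long as the dimension allows, and then following the induction of \cite[Theorems 2.6 and 2.24]{CF}.

\begin{thm}\label{factorialupper}
$Q^{EQ}(d,d)\le(d+1)!$ and $Q^{EQ+MQ}(d,d)\le\binom{d+1}2+1$.
\end{thm}

\begin{proof}
A shattered tree involves finitely many sets, so Zorn's lemma gives a class $\mc H\supseteq\mc C$ which is maximal subject to $\Ldim(\mc H)\le d$. If $B\notin\mc H$, then $\mc H\cup\{B\}$ shatters a tree of height $d+1$. Let $x_1,\dots,x_{d+1}$ be the points on the path followed by $B$. All other leaves are realized in $\mc H$. Hence, for each $i$,
\begin{equation}\label{chain}
\Ldim\{A\in\mc H\mid A\text{ agrees with }B\text{ on }x_1,\dots,x_i\}\le d-i.
\end{equation}
Otherwise we could replace the subtree at depth $i$ on this path, and obtain a tree of height $d+1$ shattered by $\mc H$.

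Let $f(t)$ and $g(t)$ be the worst-case complexities, without and with membership queries, of subclasses of $\mc H$ of dimension at most $t$. Then $f(0)=g(0)=1$. Suppose $\mc V\subseteq\mc H$ has dimension $t\ge1$. Choose $B$ so that $\Ldim(\mc V^{(x,1-B(x))})<t$ for all $x$. If $B\in\mc H$, one equivalence query lowers the dimension.

If $B\notin\mc H$, put $i=d+1-t$. Then $\mc V$ is covered by the classes $\mc V^{(x_j,1-B(x_j))}$ for $j\le i$ together with the class in \eqref{chain}. These $i+1$ classes have dimension less than $t$, and membership queries on $x_1,\dots,x_i$ identify one which contains the target. In both cases,
\[
f(t)\le(d+2-t)f(t-1),\qquad g(t)\le(d+1-t)+g(t-1),
\]
using Fact \ref{known}(3) for the first inequality. The result follows.
\end{proof}

\subsection{A factorial lower bound}

We now add concepts to the branches of a tree, in such a way that a hypothesis which stops at an internal node would complete a shattered tree of height $d+1$.

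\begin{thm}\label{factoriallower}
For $d\ge3$, $Q^{EQ}(d,d)\ge(d-2)!$ and $Q^{EQ+MQ}(d,d)\ge\binom{d-2}2+1$.
\end{thm}

\begin{proof}
Let $T$ have height $d-2$, where a node at height $t\ge1$ above the leaves has $d-1-t$ children. Take a point $a_\tau$ for each node and a point $s_\tau$ for each internal node. For internal $\tau$, let $x_{\tau,1},\dots,x_{\tau,d}$ list first $a_\tau$, then the points $a_\rho$ for the children $\rho$ of $\tau$, and then new points. Put $B_\tau=\{s_\tau,a_\tau\}$. Take disjoint sets of new points $Y$ and $Y_{\tau,i}$, of sizes $d$ and $d-i$. The class $\mc C$ consists of:
\begin{itemize}
\item the \emph{branches}, one for each leaf, each consisting of all the points $s_\tau$ and the points $a_\rho$ on the path to that leaf;
\item the \emph{guards of $\tau$}, for internal $\tau$, namely the sets $(B_\tau\triangle\{x_{\tau,i}\})\cup S$ with $i\in[d]$ and $S\subseteq Y_{\tau,i}$;
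\item all subsets of $Y$.
\end{itemize}

Fix an internal node $\tau$ at height $t$, with $c=d-1-t$ children, and write $x_i=x_{\tau,i}$. Every concept containing $s_\tau$ differs from $B_\tau$ on exactly one of $x_1,\dots,x_d$. Let $\mc U_i(\tau)$ consist of the concepts which agree with $B_\tau$ on $s_\tau,x_1,\dots,x_i$. We claim that
\begin{equation}\label{guards}
\Ldim(\mc U_i(\tau))\le d-1-i\qquad(0\le i\le d).
\end{equation}

First note that, for $i<d$, the branches in $\mc U_i(\tau)$ form a class of dimension at most $d-2-i$. Indeed, its dimension is at most $d-2$ for $i=0$, at most $t$ for $0<i<c$, and at most $t-1$ for $i=c$. For $i>c$ it is empty.

We prove \eqref{guards} by downward induction from $\mc U_d(\tau)=\emptyset$, finding at each point a side of dimension at most $d-2-i$. At $s_\tau,x_1,\dots,x_i$, one side is empty. At $x_j$ with $j>i$, one side lies in $\mc U_{i+1}(\tau)$. At a point of $Y_{\tau,j}$, the positive side is empty if $j\le i$, and has dimension $d-j-1$ if $j>i$. At any other point, the positive side consists of branches. This proves the claim.

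Next we check that $\Ldim(\mc C^{(x,1)})\le d-1$ for all $x$, so that $\Ldim(\mc C)\le d$. This is clear for $x\in Y$. If $x\notin Y$ is not of the form $a_\tau$, then $\mc C^{(x,1)}$ lies in some $\mc U_0(\tau)$. Suppose $x=a_\tau$, and let $\pi$ be the parent of $\tau$, if there is one. A concept containing $a_\tau$ is a branch through $\tau$, a guard of $\tau$, or a guard of $\pi$. A guard of $\tau$ and a guard of $\pi$ can share no point other than $a_\tau$. So for $y\ne a_\tau$, the concepts containing $a_\tau$ and $y$ all lie in $\mc U_1(\tau)$ or all lie in $\mc U_1(\pi)$. By \eqref{guards} they form a class of dimension at most $d-2$, as required.

Finally, let $\mc H\supseteq\mc C$ have dimension at most $d$. Put $Z_\tau=\{a_\tau\}$, except that $Z_\emptyset$ also contains all the points $s_\tau$. Suppose that $B\in\mc H$ satisfies $Z_\emptyset\subseteq B\subseteq\bigcup_\tau Z_\tau$ and contains no $a_\tau$ with $\tau$ a leaf. Take a deepest $\tau$ with $a_\tau\in B$. Then $B$ agrees with $B_\tau$ on $s_\tau,x_{\tau,1},\dots,x_{\tau,d}$.

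Use these $d+1$ points as one path of an element tree. The concepts which leave the path at $s_\tau$ realize all patterns on $Y$, and those which leave it at $x_{\tau,i}$ realize all patterns on $Y_{\tau,i}$. So $\mc C\cup\{B\}$ shatters a tree of height $d+1$, a contradiction. Hence $(\mc C,\mc H)$ contains $T$, and Lemma \ref{treelemma} applies.
\end{proof}

\section{Trading dimension for queries}\label{upper}

The factor of about $d$ lost at each level of the induction in Theorem \ref{factorialupper} can be avoided by admitting hypotheses which are only approximately consistent with $\mc C$. We will see that doing so for subclasses of dimension at least $t$ raises the dimension of $\mc H$ to about $2d-t$.

\subsection{Counting leaves and choosing measures}

We begin with three tools, all essentially known. Write $\binom n{\le a}=\sum_{0\le i\le a}\binom ni$. The case $t=0$ of the first lemma is the Sauer--Shelah lemma for trees \cite{BPS,Bha}.

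\begin{lem}\label{sauer}
Let $\Ldim(\mc C)\le d$ and $t\ge0$. An element tree of height $n$ has at most $\binom n{\le d-t}$ leaves whose realizers in $\mc C$ form a class of dimension at least $t$.
\end{lem}

\begin{proof}
This is clear if $n=0$ or $d<t$. Otherwise, one side of $\mc C$ at the root has dimension at most $d-1$. Apply induction to the two subtrees and use Pascal's identity.
\end{proof}

The second is the construction of good sets due to Malliaris and Shelah \cite{MS}.

\begin{lem}\label{good}
Let $\mu$ be a nonzero finitely supported measure on a class $\mc V$ of dimension at most $t$, and let $0<\delta\le\frac12$. There are $\mc U\subseteq\mc V$ and $B\subseteq X$ such that $\mu(\mc U)\ge\delta^t\mu(\mc V)$ and $\mu(\mc U^{(x,1-B(x))})<\delta\mu(\mc U)$ for all $x$.
\end{lem}

\begin{proof}
While there is a point at which both sides carry at least a $\delta$ fraction of the measure, pass to a side of smaller dimension. This happens at most $t$ times. Let $B$ be the majority vote of the final class.
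\end{proof}

The third is a form of the theorem on votes with a margin in \cite{HLM}. We include a short proof, whose potential is in the spirit of the randomized Littlestone dimension of \cite{FHMM}.

\begin{lem}\label{potential}
Let $\Ldim(\mc C)\le d$ and $0<\beta<1$. One can assign to each nonempty $\mc V\subseteq\mc C$ a finitely supported probability measure $\mu_{\mc V}$ on $\mc V$ so that the following holds. If $\mc C=\mc V_0\supseteq\dots\supseteq\mc V_m\ne\emptyset$, where each $\mc V_{i+1}$ is a side of $\mc V_i$ with $\mu_{\mc V_i}(\mc V_{i+1})\le1-\beta$, then
\[
m\le\frac{4(d+1)}\beta\ln\Bigl(1+\frac2\beta\Bigr).
\]
\end{lem}

\begin{proof}
Let $\lambda=(1+\beta/2)^{-1}$, and give weight $\lambda^n$ to a leaf of depth $n$. Let $\Phi(\mc V)$ be the supremum, over all element trees, of the total weight of the leaves realized in $\mc V$. For nonempty $\mc V$, Lemma \ref{sauer} gives
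\[
1\le\Phi(\mc V)\le\sum_{n\ge0}\binom n{\le d}\lambda^n=\sum_{i=0}^d\frac{\lambda^i}{(1-\lambda)^{i+1}}\le\Bigl(1+\frac2\beta\Bigr)^{d+1}.
\]
Joining two trees under a root labeled $x$ shows that
\[
\Phi(\mc V^{(x,0)})+\Phi(\mc V^{(x,1)})\le(1+\beta/2)\Phi(\mc V).
\]
Choose a tree with realized weight at least $\frac34\Phi(\mc V)$, and one realizer in $\mc V$ for each realized leaf. Let $\mu_{\mc V}$ give these realizers mass proportional to the weights of their leaves. The same tree shows that a side of measure at least $\beta$ has potential at least $\frac34\beta\Phi(\mc V)$. So $\Phi(\mc V_{i+1})\le(1-\beta/4)\Phi(\mc V_i)$, and the bound follows.
\end{proof}

\subsection{Approximately consistent hypotheses}

\begin{prop}\label{approx}
Let $1\le d<n$, $0\le t\le d$ and $0<\delta\le\frac14$, and suppose that
\begin{equation}\label{volume}
\binom n{\le d}+\binom n{\le2\delta n}\binom n{\le d-t}<2^n.
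\end{equation}
Then $Q^{EQ}(d,n-1)=O(dK\log K)$, where $K=2^{n+2}\delta^{-d}(d+1)^t$. If $t=0$, then also $Q^{EQ+MQ}(d,n-1)=O(d\delta^{-1}\log\delta^{-1})$.
\end{prop}

\begin{proof}
Let $\Ldim(\mc C)\le d$. As in \cite[Theorem 2.14]{CF}, let $\mc H_0\supseteq\mc C$ consist of the $(d+1)$-consistent sets. A tree of height $d+1$ shattered by $\mc H_0$ would be shattered by $\mc C$, so $\Ldim(\mc H_0)\le d$.

Let $\mc H_1$ consist of the sets $B$ with the following property. For all $x_1,\dots,x_n\in X$ there are labels $y_1,\dots,y_n$, with $y_i\ne B(x_i)$ for at most $2\delta n$ indices, such that
\[
\Ldim\{A\in\mc C\mid A(x_i)=y_i\text{ for all }i\}\ge t.
\]
Put $\mc H=\mc H_0\cup\mc H_1$.

Consider a tree of height $n$. At most $\binom n{\le d}$ of its leaves are realized in $\mc H_0$. For each leaf realized in $\mc H_1$, apply the definition to the points on its path, and let $I\subseteq[n]$ be the set of indices where the label is changed. For fixed $I$, the changed paths are distinct paths of one element tree, obtained by exchanging the edge labels $0$ and $1$ on the levels in $I$. By Lemma \ref{sauer} there are at most $\binom n{\le d-t}$ of them. So \eqref{volume} gives $\Ldim(\mc H)<n$.

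We claim that for each finitely supported probability measure $\mu$ on $\mc C$ there is a hypothesis in $\mc H$ which, at every point, agrees with concepts of total measure at least $1/K$. Apply Lemma \ref{good} to $\mc C$ and $\delta$, obtaining $\mc U$ and $B$. If $B\in\mc H_1$, we are done.

Otherwise, let $x_1,\dots,x_n$ witness $B\notin\mc H_1$. By Markov's inequality, at least half of the measure of $\mc U$ lies on concepts which differ from $B$ at no more than $2\delta n$ of the $x_i$. Hence one such labeling defines a subclass of measure at least $2^{-n-1}\delta^d$, and its dimension is less than $t$. Apply Lemma \ref{good} to this subclass with parameter $1/(d+1)$. The resulting set $B'$ is $(d+1)$-consistent by the union bound, so $B'\in\mc H_0$. At each point it agrees with measure at least $2^{-n-2}\delta^d(d+1)^{-t}$. This proves the claim.

The learner keeps the class $\mc V$ of concepts consistent with the answers so far, and submits the hypothesis given by the claim for $\mu_{\mc V}$. Lemma \ref{potential} with $\beta=1/K$ bounds the number of counterexamples.

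Now let $t=0$, and use Lemma \ref{potential} with $\beta=\delta$. If both sides of $\mc V$ at some point have measure at least $\delta$, the learner asks a membership query there. If not, the majority vote of $\mu_{\mc V}$ lies in $\mc H_1$ by Markov's inequality, and the learner submits it. Every answer which does not end the game removes measure at least $\delta$.
\end{proof}

\begin{thm}\label{upperthm}
Fix $0<\eps<1$. With constants depending only on $\eps$:
\begin{enumerate}
\item if $d\le D\le2d$, then $Q^{EQ}(d,D)\le2^{O(d)}d^{\,2d-D+\eps d}$;
\item if $D\ge(2+\eps)d$, then $Q^{EQ}(d,D)\le2^{O(d)}$ and $Q^{EQ+MQ}(d,D)=O(d)$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{factorialupper} we may assume that $d$ is large. Let $\Ent$ be the binary entropy function. We use the standard estimates $\binom n{\le a}\le2^{n\Ent(a/n)}$ for $0\le a\le n/2$, and $\binom nk\ge2^{n\Ent(k/n)}/(n+1)$.

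For (1), put $k=D-d$. If $k<\eps d$, use Theorem \ref{factorialupper}. Otherwise let $n=D+1$ and $t=d-\lfloor k-\eps d\rfloor$. Then $k\le n/2$ and $n\le3d$, so concavity gives
\[
\Ent\Bigl(\frac kn\Bigr)-\Ent\Bigl(\frac{d-t}n\Bigr)\ge1-\Ent\Bigl(\frac12-\frac\eps3\Bigr)=:2\xi>0.
\]
Choose $0<\delta\le\frac14$ with $\Ent(2\delta)\le\xi$. For large $d$,
\[
\binom n{\le2\delta n}\binom n{\le d-t}\le2^{n(\Ent(k/n)-\xi)}<\binom n{\le k}=2^n-\binom n{\le d}.
\]
So Proposition \ref{approx} applies, and $t\le2d-D+\eps d+1$.

For (2), take $n=\lceil(2+\eps)d\rceil$ and $t=0$, and choose $0<\delta\le\frac14$ with $\Ent(2\delta)+\Ent(\frac1{2+\eps})<1$. Again \eqref{volume} holds for large $d$.
\end{proof}

\section{A matching lower bound}\label{lower}

In Theorem \ref{factoriallower}, one useful hypothesis was enough to complete a forbidden tree. A single set raises the Littlestone dimension by at most one, so for $D>d$ we must force many hypotheses into $\mc H$ together.

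We first construct a family of patterns of dimension greater than $D$. Each pattern can either be learned from fewer than $d$ counterexamples, or has many small perturbations which can be learned from about $D-d$ counterexamples. Patterns of the first kind will be concepts, so $\mc H$ must omit one of the second kind. This omitted pattern will do the work of $B_\tau$, and about $2d-D$ units of dimension remain for the height of the tree $T$. We cannot predict which pattern is omitted, so we finish with a Ramsey argument.

\subsection{Predictors which cannot fail together}

Fix integers $b,\ell\ge2$. A \emph{word} is a sequence $\sigma=(\sigma_1,\dots,\sigma_b)$ of \emph{blocks} $\sigma_i\in\{0,1\}^\ell$. A \emph{predictor} $w$ assigns one bit to each sequence of fewer than $b$ blocks. Its number of errors on $\sigma$ is the number of pairs $(i,j)$ with $\sigma_i(j)\ne w(\sigma_{<i})$.

If one of two opposite predictors does badly, the other does correspondingly well. The next lemma gives a large family in which, if any member does badly, all but a few members do correspondingly well. The proof uses the exponential weights method (see \cite{CL}).

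\begin{lem}\label{predictors}
Let $2\le L\le N$. There are predictors $w_\kappa$, $\kappa\in[N]$, whose error counts satisfy
\[
\err_\kappa(\sigma)+\frac1L\sum_{\iota\in S}\err_\iota(\sigma)\le b\ell\bigl(1+\sqrt{2/L}\bigr)+\ell\sqrt{2b(L+1)\ln N}
\]
for every word $\sigma$, every $\kappa\in[N]$, and every $S\subseteq[N]$ of size $L$.
\end{lem}

\begin{proof}
Fix $\theta>0$. We define the predictors recursively along words. Given the blocks read so far, let the \emph{score} of $(\kappa,S)$ be the left side of the inequality, computed on those blocks and divided by $\ell$. Give $(\kappa,S)$ the weight $\exp(\theta\cdot\text{score})$, and draw a pair with probability proportional to its weight. Put
\[
q_\iota=\Pr(\kappa=\iota)+\frac1L\Pr(\iota\in S).
\]
These numbers sum to $2$, and any $j$ of them sum to at most $1+j/L$.

List them in decreasing order and take the shortest initial segment with sum at least $1$, say of length $j$. Its sum exceeds $1$ by at most its last term, which is at most $2/j$, and also by at most $j/L$. So the excess is at most $\sqrt{2/L}$. The predictors in this segment predict $1$ on the next block, and the others predict $0$.

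Each of the two groups has total $q$-mass at most $1+\sqrt{2/L}$. Whatever the next block is, the expected increase in score is a convex combination of these two masses. Each increase lies in $[0,2]$. By Hoeffding's lemma, the logarithm of the total weight grows by at most $\theta(1+\sqrt{2/L})+\theta^2/2$. Initially it is at most $(L+1)\ln N$. So each final score is at most
\[
b\bigl(1+\sqrt{2/L}\bigr)+\frac{\theta b}2+\frac{(L+1)\ln N}\theta.
\]
Take $\theta=\sqrt{2(L+1)\ln N/b}$.
\end{proof}

\subsection{Patterns and their perturbations}

\begin{defn}
Let $Y$ be a linearly ordered set and $P\subseteq Y$. A \emph{$c$-star} of $P$ is a sequence $y_0<y_1<\dots<y_c$ with $y_0\in P$ and $y_1,\dots,y_c\notin P$. A list of stars is \emph{separated} if each lies entirely before the next. Given such a list, a \emph{perturbation} of $P$ is a set obtained by changing $P$ at exactly one point of each star.
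\end{defn}

\begin{prop}\label{patterns}
For each $0<\eta<\frac1{18}$ there are $L\in\mathbb N$ and $\gamma>0$ such that the following holds for all large $d$ and all $d\le D\le(2-18\eta)d$. Put $c=\lfloor\gamma d\rfloor$ and $r=L(c+1)$. Then $r+2\le\eta d$, and there are
\begin{itemize}
\item a finite linearly ordered set $Y$ with $|Y|>r$;
\item a family of subsets of $Y$, called \emph{patterns}, which has Littlestone dimension greater than $D$ and is divided into \emph{light} and \emph{heavy} patterns;
\item for each heavy pattern, a separated list of $c$-stars, of length between $1$ and $L$;
\item an equivalence query algorithm with hypotheses from $\mc P(Y)$, which receives at most $(1-\eta)d$ counterexamples if the target is a light pattern, and at most $D-d+16\eta d$ if the target is a perturbation of a heavy pattern.
\end{itemize}
\end{prop}

\begin{proof}
Let $\ell=\lceil1/\eta\rceil$, $L=\lceil2/\eta^2\rceil$ and $b=\lceil(D+1)/\ell\rceil$. For large $d$ we have $b\ell\le D+\ell\le3d$ and $b\le3\eta d$. A \emph{key} consists of $r$ \emph{levels} $i\in[b]$ and, for each of them, an ordered pair of distinct elements of $[\ell]$. The number $N$ of keys is at most $(3d\ell^2/r)^r$. As $r/d\to L\gamma$, we may choose $\gamma$ so small that, for large $d$,
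\[
r\ell\le\eta d\qquad\text{and}\qquad\ell\sqrt{2b(L+1)\ln N}\le\eta d.
\]
In particular $r+2\le\eta d$, $r<b$ and $N\ge2^r\ge L$. Index the predictors of Lemma \ref{predictors} by the keys. For large $d$ and $|S|=L$, the lemma gives
\begin{equation}\label{together}
\err_\kappa(\sigma)+\frac1L\sum_{\iota\in S}\err_\iota(\sigma)\le D+5\eta d.
\end{equation}

\emph{The patterns.} For $i\in[b]$ and each sequence $\nu$ of $i-1$ blocks, take a \emph{cell} $\{\nu\}\times[\ell]$ of level $i$. Let $Y$ be the union of the cells, ordered so that lower levels come first. The \emph{track} of a word $\sigma$ is the union of the cells of the sequences $\sigma_{<i}$, and its pattern is
\[
P_\sigma=\{(\sigma_{<i},j)\mid\sigma_i(j)=1\}.
\]
Reading a word bit by bit shows that the patterns shatter a tree of height $b\ell>D$.

Suppose a key $\kappa$ has the pair $(j,j')$ at level $i$. A subset $A$ of the track of $\sigma$ \emph{fits $\kappa$ at level $i$} if $(\sigma_{<i},j)\in A$ and $(\sigma_{<i},j')\notin A$. It \emph{fits $\kappa$} if it does so at all $r$ levels of $\kappa$. Call $P_\sigma$ heavy if it fits some key $\kappa$ with $\err_\kappa(\sigma)>(1-6\eta)d$, and light otherwise.

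\emph{The stars.} Let $P_\sigma$ be heavy, and let $S$ consist of $L$ keys with the most errors on $\sigma$. By \eqref{together},
\begin{equation}\label{few}
\err_\iota(\sigma)\le D-d+11\eta d\qquad\text{for all }\iota\notin S.
\end{equation}
The right side is less than $(1-6\eta)d$, so the key witnessing heaviness is in $S$.

For each $\kappa\in S$, choose a set $J_\kappa$ of $c+1$ of its levels, so that these $L$ sets lie in disjoint intervals. To do this, scan the levels in increasing order until some key has collected $c+1$ levels, remove that key, and start a new interval. Each round uses up at most $c+1$ of the $L(c+1)$ levels of any other key, so every key is served.

For each $\kappa\in S$ which $P_\sigma$ fits at all levels of $J_\kappa$, form a star. It consists of the point of the track which $\kappa$ requires to be present at the first level of $J_\kappa$, followed by the points which $\kappa$ requires to be absent at the other $c$ levels. This gives a nonempty separated list of at most $L$ stars.

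A perturbation of $P_\sigma$ fits no key $\kappa\in S$. If $\kappa$ has a star, the change in that star destroys the fit. If not, the fit already fails at a level of $J_\kappa$, where nothing is changed. So every key fitted by a perturbation satisfies \eqref{few}.

\emph{The algorithm.} Let the target $A$ be a subset of the track of some $\sigma$, with $|A\triangle P_\sigma|\le L$. All hypotheses below are corrected on the earlier counterexamples, so no counterexample is repeated.

The first hypothesis is empty. After that, the \emph{current cell} is the cell of highest level which contains a positive counterexample. It is the cell of some prefix $\nu$ of $\sigma$, and $\nu$ determines $P_\sigma$ on all lower levels. The hypothesis agrees with $P_\sigma$ on those levels, is constant on the current cell, and is $0$ elsewhere.

In the first phase the constant is $1$. A counterexample in the current cell is then negative, and together with a positive counterexample in that cell it gives a pair for the current level. Once pairs have been found for $r$ levels, they form a key $\kappa$ which $A$ fits. The second phase then begins, in which the constant is $w_\kappa(\nu)$.

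At most $L$ counterexamples lie in $A\triangle P_\sigma$, and at most $b$ produce a new current cell. All the others lie in the current cell. There are at most $r\ell$ of these in the first phase, and at most $\err_\kappa(\sigma)$ in the second, if it is reached. For large $d$ we have $L+b+r\ell\le5\eta d$. The two bounds now follow from the definition of light patterns and from \eqref{few}.
\end{proof}

The light patterns form a class of dimension less than $d$, so there is at least one heavy pattern.

\subsection{A sparse Ramsey lemma}

We will glue many copies of $Y$ together. There must be enough overlap for a Ramsey argument, but so little that a learner can quickly locate the target. The lemma below belongs to the sparse Ramsey theory of Ne\v set\v ril and R\"odl \cite{NR}. We prove the form we need by the deletion method, as in \cite{EH}.

For a linearly ordered $k$-set $E$ and $R\subseteq[k]$, let $E[R]$ be the set of elements of $E$ whose ranks lie in $R$. Let $k>r\ge1$ and let $W$ be a finite nonempty set. For each $P\in W$, suppose we are given an $r$-set $R_P\subseteq[k]$ and a $k$-uniform hypergraph $F_P$ on a finite linearly ordered set, with at least two edges and no isolated vertices, such that
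\begin{equation}\label{overlap}
E\cap E'\subsetneq E[R_P]\qquad\text{for all distinct edges }E,E'\text{ of }F_P.
\end{equation}
A \emph{copy of type $P$} in $[M]$ is an injection of the vertices of $F_P$ into $[M]$ which is increasing on each edge. Its vertices and edges are the images of those of $F_P$.

\begin{lem}\label{ramsey}
For some $M$ there is a family $\mc F$ of copies in $[M]$ such that:
\begin{enumerate}
\item for every coloring of the $k$-subsets of $[M]$ by $W$, there are $P\in W$ and a member of $\mc F$ of type $P$ whose edges all have color $P$;
\item if two distinct members of $\mc F$ have more than $r$ common vertices, then their common vertices form an edge of both.
\end{enumerate}
\end{lem}

\begin{proof}
Let $F_P$ have $v_P$ vertices and $f_P$ edges. Its \emph{core} is the union of the sets $E[R_P]$. By \eqref{overlap}, these sets are distinct, and a vertex of $E\setminus E[R_P]$ lies in no other edge. So the core has size
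\[
u_P=v_P-f_P(k-r)>r.
\]
By Ramsey's theorem, fix $M_0$ such that every coloring of the $k$-subsets of an $M_0$-set by $W$ has a homogeneous set of size $\max_Pv_P$. Put $\beta=\frac12\binom{M_0}k^{-1}$. We choose a large constant $K$, then a large constant $K'$, and then let $M\to\infty$.

Let $G$ contain each $k$-subset of $[M]$ independently with probability $p=KM^{r-k}$. A \emph{system} is a family $(G_P)_{P\in W}$ of sets of $r$-subsets of $[M]$. It \emph{covers} a $k$-set $E$ if $E[R_P]\in G_P$ for some $P$. A map from the vertices of $F_P$ to $[M]$ is \emph{admissible} if it is injective on the core, is increasing on each edge, and sends each edge to a member of $G$. With probability tending to $1$:
\begin{enumerate}
\item[(a)] $|G|\le2KM^r$;
\item[(b)] each system which covers every member of $G$ covers all but a $\beta$ fraction of the $k$-sets;
\item[(c)] for each $P$, at most $M^{u_P-1/2}$ admissible maps fail to be injective.
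\end{enumerate}
Here (a) follows from Chernoff's bound. For (b), there are at most $2^{|W|M^r}$ systems, and one which misses a $\beta$ fraction of the $k$-sets covers $G$ with probability at most $\exp(-\beta p\binom Mk)$. A union bound applies when $K$ is large. For (c), an admissible map sends distinct edges to distinct sets. So the expected number of noninjective ones is $O(M^{v_P-1}p^{f_P})=O(M^{u_P-1})$, and Markov's inequality applies.

Suppose (a)--(c) hold, and fix a coloring of $G$. Let $G_P$ consist of the sets $E[R_P]$ for $E\in G$ of color $P$. By (b), at least half of the $M_0$-subsets of $[M]$ have all their $k$-subsets covered. In each such $M_0$-set, color the $k$-subsets by a value $P$ witnessing that they are covered. A homogeneous set then gives, for some $P$, an increasing map of the core of $F_P$ which sends every $E[R_P]$ into $G_P$.

One value of $P$ occurs for at least $\binom M{M_0}/(2|W|)$ of the $M_0$-sets, and each map arises from at most $M^{M_0-u_P}$ of them. Each of these maps extends, one edge at a time, to an admissible map whose edges all have color $P$ in the coloring of $G$. By (c), there are at least $\alpha M^{u_P}$ copies of type $P$ with all edges in $G$ and of color $P$. Here $\alpha>0$ depends only on $M_0$ and $|W|$. Call these copies \emph{suitable} for the coloring.

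Now select each copy whose edges lie in $G$ independently, with probability $K'M^{r-u_P}$ if its type is $P$. For a fixed coloring, Chernoff's bound shows that fewer than $\alpha K'M^r/2$ suitable copies are selected with probability at most $\exp(-\alpha K'M^r/8)$. There are at most $|W|^{2KM^r}$ colorings of $G$. So if $K'$ is large, then with probability tending to $1$ every coloring has at least $M^r$ selected suitable copies.

It remains to count the selected pairs which violate (2). Consider pairs of distinct copies of types $P,P'$ with $v$ common vertices and $f$ common edges. Over both random choices, the expected number of such pairs which are selected is
\[
O\bigl(M^{v_P+v_{P'}-v}\,p^{f_P+f_{P'}-f}\,M^{2r-u_P-u_{P'}}\bigr)=O\bigl(M^{2r-(v-f(k-r))}\bigr).
\]
The number $v-f(k-r)$ counts the common vertices which remain after removing $E\setminus E[R_P]$ for every common edge $E$. We check that it exceeds $r$ for a violating pair. If $f=0$, this is immediate. If $f=1$, there remain $E[R_P]$ and a common vertex outside $E$. If $f\ge2$, there remain two distinct $r$-sets.

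So the expected number of violating pairs is $O(M^{r-1})$, and with probability tending to $1$ there are fewer than $M^r$. Delete one copy from each violating pair, and let $\mc F$ consist of the remaining selected copies.
\end{proof}

\subsection{From patterns to a hard concept class}

\begin{thm}\label{lowerthm}
For each $0<\eta<\frac1{18}$ there is $\gamma>0$ such that the following holds for all large $d$ and all $d\le D\le(2-18\eta)d$. Put $c=\lfloor\gamma d\rfloor$ and $h=\lfloor2d-D-17\eta d\rfloor$. There is a finite class $\mc C$ with $\Ldim(\mc C)\le d$ such that every $\mc H\supseteq\mc C$ with $\Ldim(\mc H)\le D$ satisfies
\[
\LC^{EQ}(\mc C,\mc H)\ge\SC(\mc C,\mc H)\ge c^h,\qquad\LC^{EQ+MQ}(\mc C,\mc H)\ge(c-1)h+1.
\]
\end{thm}

\begin{proof}
Apply Proposition \ref{patterns}. Let $k=|Y|$, let $W$ be the set of heavy patterns, and let $T=[c]^{\le h}$. For large $d$ we have $c,h\ge2$. We identify each linearly ordered $k$-set with $Y$ by the increasing bijection.

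\emph{The hypergraphs.} Let $P\in W$ have the stars $y^i_0<\dots<y^i_c$, for $i=1,\dots,m$, listed in order. Take vertices $a^i_\tau$ for $i\in[m]$ and $\tau\in T$. For each tuple $(\tau_1,\dots,\tau_m)$ of internal nodes of $T$, form an edge of $F_P$ from $Y$ by the replacements
\[
y^i_0\mapsto a^i_{\tau_i},\qquad y^i_j\mapsto a^i_{\tau_ij}\quad(j\in[c]),
\]
replacing every other point of $Y$ by a new vertex used only in this edge.

Order the $a^i_\tau$ first by $i$ and then lexicographically by $\tau$, with prefixes first. As the stars are separated, each replacement map is increasing on their union. We can therefore insert the new vertices into the order so that each replacement map is increasing on $Y$. Let $R_P$ be any set of $r$ ranks which includes the ranks of all points of the stars. Distinct tuples use distinct sets of $m(c+1)$ vertices $a^i_\tau$, so \eqref{overlap} holds.

Put $Z_\tau=\{a^1_\tau,\dots,a^m_\tau\}$, except that $Z_\emptyset$ also contains every new vertex which replaces a point of $P$. For a leaf $\tau$, let the \emph{branch} $A_\tau$ be the union of the $Z_\rho$ along the path to $\tau$.

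The trace of a branch on any edge is a perturbation of $P$. Indeed, it agrees with $P$ outside the stars. On the $i$th star it differs from $P$ only at $y^i_j$ if its path passes through $\tau_ij$, and only at $y^i_0$ if its path avoids $\tau_i$.

\emph{The class.} Let $M$ and $\mc F$ be given by Lemma \ref{ramsey}. The class $\mc C$ on $[M]$ consists of the branches of all members of $\mc F$, together with all light patterns on all edges of members of $\mc F$. Here a light pattern on $E$ is regarded as a subset of $E$.

\emph{The dimension of $\mc C$.} By Fact \ref{known}(1), it suffices to learn $\mc C$ with unrestricted hypotheses and at most $d$ counterexamples. First submit the set of counterexamples received so far, until the target is found or a set $S$ of $r+1$ of its points is known. Let $\mc F_S$ consist of the members of $\mc F$ whose vertex sets contain $S$. The target is a branch of one of them, or a light pattern on one of their edges which contains $S$.

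If no member of $\mc F_S$ has an edge containing $S$, then $|\mc F_S|=1$ by Lemma \ref{ramsey}(2), and the target is a branch of this copy. The branches of one copy form a class of dimension at most $h$, so $h$ further counterexamples suffice, and $r+1+h\le d$.

Otherwise let $E\supseteq S$ be such an edge. Two edges of one copy have fewer than $r$ common vertices. So by Lemma \ref{ramsey}(2), $E$ is the unique edge containing $S$ in every member of $\mc F_S$, and any two members meet exactly in $E$. Run the algorithm of Proposition \ref{patterns} on $E$ from its beginning, with hypotheses contained in $E$.

If the target is a light pattern, the total number of counterexamples is at most $r+1+(1-\eta)d\le d$. If it is a branch, its trace on $E$ is a perturbation of a heavy pattern. Then at most $D-d+16\eta d$ counterexamples in $E$ arrive before the first one outside $E$. That counterexample belongs to the target and to only one member of $\mc F_S$, so it identifies the copy. The total is at most
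\[
(r+1)+(D-d+16\eta d)+1+h\le d.
\]

\emph{The lower bound.} Let $\mc H\supseteq\mc C$ have dimension at most $D$. The patterns have dimension greater than $D$. So on each edge of a member of $\mc F$, some pattern is not the trace of any hypothesis. This pattern is heavy, since the light patterns are concepts. Color the edge by it, and color the remaining $k$-sets arbitrarily. Lemma \ref{ramsey}(1) gives a copy of some type $P$ such that no hypothesis has trace $P$ on any of its edges.

Consider the sets $Z_\tau$ of this copy. Suppose that $Z_\emptyset\subseteq B\subseteq\bigcup_\tau Z_\tau$, and that $B$ meets no $Z_\tau$ with $\tau$ a leaf. For each $i\in[m]$, choose a deepest node $\tau_i$ with $a^i_{\tau_i}\in B$. These nodes are internal, and the trace of $B$ on the edge of $(\tau_1,\dots,\tau_m)$ is exactly $P$. So $B\notin\mc H$. Thus $(\mc C,\mc H)$ contains $T$, and Lemma \ref{treelemma} completes the proof.
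\end{proof}

Together with the upper bounds of sections \ref{same} and \ref{upper}, this gives the main result.

\begin{thm}\label{main}
As $d\to\infty$, uniformly for $d\le D\le2d$,
\[
Q^{EQ}(d,D)=d^{\,2d-D+o(d)}.
\]
For each fixed $0<\eps<1$,
\[
Q^{EQ+MQ}(d,D)=
\begin{cases}
\Theta(d^2)&\text{if }d\le D\le(2-\eps)d,\\
\Theta(d)&\text{if }D\ge(2+\eps)d,
\end{cases}
\]
and in the second case $Q^{EQ}(d,D)\le2^{O(d)}$. The implied constants depend only on $\eps$.
\end{thm}

\begin{proof}
Fix $\eps$ and apply Theorem \ref{lowerthm} with $\eta=\eps/18$. For large $d$ and $D\le(2-\eps)d$, we have $h\ge2d-D-\eps d$ and $h\ge\eta d-1$. With Theorem \ref{upperthm}(1), this gives
\[
\bigl|\log Q^{EQ}(d,D)-(2d-D)\log d\bigr|\le\eps d\log d+O_\eps(d).
\]
For $(2-\eps)d<D\le2d$, the same estimate follows from Theorem \ref{upperthm}(1) and $Q^{EQ}\ge1$. As $\eps$ is arbitrary, the first statement follows.

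The quadratic bounds for $Q^{EQ+MQ}$ come from Theorems \ref{lowerthm} and \ref{factorialupper}. The upper bounds for $D\ge(2+\eps)d$ are Theorem \ref{upperthm}(2). Finally, the power set of $d$ points needs $d+1$ queries with any hypothesis class, since the teacher can answer each of the first $d$ queries by fixing the label of at most one new point.
\end{proof}

\end{document}
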